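# How Much Faster Can a General Divergence Function Make Proximal-Gradient Variational Inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-gradient method of Khan et al. (2016) can be run with almost any divergence function, in the hope that a good geometry permits long steps. We study the worst-case value of this freedom for exact gradients, a constant step-size, and objectives with condition number $\kappa$ in dimension $d$. Tuned gradient descent needs about $\frac\kappa2\log\frac1\epsilon$ iterations. We prove that every symmetric divergence, including the symmetric KL divergence of any variational family, needs at least about $\frac\kappa4\log\frac1\epsilon$, and that this constant is optimal for $d=1$. For $d=1$ the same lower bound holds for every continuous update that uses only the current point and gradient. In contrast, we construct a smooth family whose ordinary KL divergence satisfies the assumptions of Khan et al. and needs only $O(\min\{\sqrt\kappa,d\}\log\frac1\epsilon)$ iterations, without momentum. Up to constants, it matches every deterministic gradient method.

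## 1 INTRODUCTION

Many algorithms for variational inference are gradient methods in which a divergence between distributions replaces the Euclidean distance. Khan et al. (2016) unified these algorithms in one proximal-gradient iteration. They proved a convergence rate under two weak assumptions on the divergence, which hold for the symmetric KL divergence of natural-gradient methods and for the ordinary KL divergence used by Khan et al. (2015). They also argued that a favourable divergence allows larger steps and hence faster convergence.

It is not clear how large this gain can be. Their assumptions do not make the divergence convex or symmetric, so the update can be a highly nonlinear function of the gradient. Existing lower bounds for momentum-free methods concern linear updates. Oracle lower bounds apply, but they leave room for the accelerated rate.

Our first contribution is a set of *lower bounds that hold for whole classes of divergences*, at every constant step-size. A symmetric divergence can be at most twice as fast as gradient descent, and this factor can be approached in dimension one. We also rule out acceleration, already in dimension one, for convex divergences and for the KL divergence of an exponential family.

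Our second contribution shows that these restrictions are needed. We construct a *smooth family whose KL divergence makes the unmodified iteration as fast as any deterministic gradient method*, up to constants. Symmetrizing this divergence raises the iteration count from $O(\sqrt\kappa\log\frac1\epsilon)$ to $\Omega(\kappa\log\frac1{\kappa\epsilon})$. The two KL divergences covered by the framework therefore differ polynomially in what they can achieve.

## 2 PROXIMAL-GRADIENT VARIATIONAL INFERENCE

Let $q(z|\lambda)$ be a variational family with parameters in a convex set $\mathcal S\subseteq\mathbb R^d$. Split the negative evidence lower bound into a term $f$ with $L$-Lipschitz gradient and a convex term $h$. With exact gradients and a constant step-size $\beta$, the method of Khan et al. (2016) is

$$\lambda_{k+1}\in\operatorname*{argmin}_{\lambda\in\mathcal S}\Big\{\lambda^T\nabla f(\lambda_k)+h(\lambda)+\tfrac1\beta\,\mathbb D(\lambda\|\lambda_k)\Big\}.\tag{1}$$

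Their assumptions on the divergence, with their numbering, are:

**(A5)** $\mathbb D(y\|x)>0$ for $y\ne x$.

**(A6)** $(y-x)^T\nabla_y\mathbb D(y\|x)\ge\alpha\|y-x\|^2$ for some $\alpha>0$.

For $\beta<2\alpha/L$ they obtain an $O(1/t)$ rate for a squared measure of stationarity. In this range, and with $h=0$, A6 limits each step to length $2\|\nabla f\|/L$, as for gradient descent. A substantial worst-case gain must therefore come from larger step-sizes.

**Linear Iterative Methods:** Arjevani et al. (2015) and Arjevani and Shamir (2016) prove lower bounds for methods that act linearly on quadratics. For a smooth divergence one can linearize (1) at the solution, but this controls only the asymptotic rate of one fixed divergence. It does not bound the work needed for a given accuracy, and Proposition 5 shows that the difference matters.

**Step-Size Schedules:** Time-varying steps partially accelerate gradient descent (Altschuler and Parrilo, 2025). Ma and Chen (2026) and Liu and Ye (2026) give limits to this approach. These works fix the geometry and vary the schedule, while we do the opposite.

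**Mirror Descent Methods:** Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) rule out acceleration for objectives that are smooth relative to certain Bregman divergences. There the obstacle is the class of objectives, whereas our class admits acceleration. Defazio (2018) derives acceleration from a divergence built from the objective. Our divergences do not depend on the objective.

**Natural-Gradient Methods:** Sun et al. (2025) and Lai and Chen (2026) analyze the Gaussian family, and Park et al. (2026) accelerate Gaussian variational inference with momentum. We know of no earlier work that optimizes the complexity of (1) over the divergence.

## 3 THE WORST-CASE MODEL

### 3.1 OBJECTIVES

We choose units so that $L=1$ and $\mathcal S$ contains the closed unit ball $\mathcal B$. Let $\mathcal F$ be the set of $1/\kappa$-strongly convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient and minimizer in $\mathcal B$. We take $h=0$ unless we say otherwise. Throughout, $\kappa\ge50$ and $0<\epsilon<1/(6\kappa)$.

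### 3.2 ITERATION COUNTS

A *run* is a sequence generated by (1) from some $f\in\mathcal F$ and $\lambda_0\in\mathcal B$, with ties broken arbitrarily. Let $N(\epsilon)$ be the least $t$ such that every run satisfies

$$\|\nabla f(\lambda_k)\|\le\epsilon\qquad\text{for all }k\ge t.$$

We set $N(\epsilon)=\infty$ if there is no such $t$, or if a run meets a subproblem with no solution. Gradient descent with step-size $2\kappa/(\kappa+1)$ has $N(\epsilon)\le\lceil\frac\kappa2\log\frac2\epsilon\rceil$ (Nesterov, 2004).

Let $Q(\epsilon)$ be the least number of gradient queries with which a deterministic algorithm, using unlimited memory, outputs a point with $\|\nabla f\|\le\epsilon$ for every $f\in\mathcal F$. Clearly $N(\epsilon)\ge Q(\epsilon)$ for every divergence.

### 3.3 DIVERGENCE FUNCTIONS

A *divergence* is a finite function on $\mathcal S\times\mathcal S$ that vanishes on the diagonal and satisfies A5. The divergence and the step-size may depend on $d$, $\kappa$ and $\epsilon$, but not on $f$. Each lower bound uses one of the following properties, and none assumes A6.

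**(B1)** $\mathbb D(y\|x)=\mathbb D(x\|y)$.

**(B2)** $\mathbb D$ is continuous, and strictly convex in its first argument.

**(B3)** $\mathbb D(y\|x)=A(x)-A(y)-\nabla A(y)^T(x-y)$ for a strictly convex $C^2$ function $A$.

## 4 SPECIAL CASES

Property B1 holds for the symmetric KL, Jensen–Shannon, squared Hellinger and squared Wasserstein divergences, in any parameterization. It also holds for $\phi(y-x)$ with $\phi$ even, which covers steepest descent in any norm.

Property B2 holds for mirror descent, and thus for the KL divergence of a minimal exponential family in mean parameters. It holds for the Gaussian KL divergence in the mean and covariance. It also holds for $\frac12(y-x)^TG(x)(y-x)$ with $G$ continuous and positive definite, which gives the explicit natural-gradient update.

Property B3 describes the KL divergence of an exponential family in natural parameters. Together, the three properties cover all the special cases listed by Khan et al. (2016).

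## 5 LOWER BOUNDS

All proofs are in the appendix. The hard objectives are isotropic quadratics.

### 5.1 SYMMETRIC DIVERGENCES

**Proposition 1.** *Let B1 hold. In every dimension and for every $\beta>0$,*

$$N(\epsilon)\ge\frac{\kappa-4}{4}\log\frac1{6\kappa\epsilon}.\tag{2}$$

No continuity or convexity is needed. The proof uses an energy defined on pairs of consecutive iterates, an idea from the theory of symmetric threshold networks (Goles-Chacc et al., 1985).

The proposition also limits sublinear rates. For $\epsilon=1/(12\kappa)$, all runs in the proof have initial sub-optimality at most $C_0=1/\kappa$, and (2) is of order $C_0/\epsilon^2$. Thus a last-iterate guarantee of order $C_0/t$ on $\|\nabla f\|^2$ cannot be improved by a symmetric divergence, even on convex quadratics.

The factor of two between (2) and gradient descent is real.

**Proposition 2.** *Let $d=1$, $\mathcal S=\mathbb R$ and $3<\omega<4$. There is a constant $C$, depending only on $\omega$, such that for all $\kappa$ and $\epsilon$ some symmetric divergence with $\beta=1$ has*

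$$N(\epsilon)\le\Big(\frac\kappa\omega+C\Big)\log\frac C\epsilon.$$

In dimension one, the best symmetric divergence therefore needs $(\frac14+o(1))\kappa\log\frac1\epsilon$ iterations as $\epsilon\to0$ and then $\kappa\to\infty$. The divergence we construct is discontinuous and does not satisfy A6. Its purpose is to show that Proposition 1 is sharp under its own hypothesis.

### 5.2 CONVEX AND EXPONENTIAL-FAMILY DIVERGENCES

**Proposition 3.** *Let $d=1$. The bound (2) holds for every iteration $\lambda_{k+1}=T(\lambda_k,f'(\lambda_k))$ with $T$ continuous. In particular, it holds for (1) under B2, for every $\beta>0$.*

The proof shows that the method either oscillates on a quadratic of high curvature or is slow on one of low curvature. Goujaud et al. (2023) use a dichotomy of this kind for the heavy-ball method. We handle arbitrary nonlinear maps by interval covering, as in Li and Yorke (1975), and by averaging over the position of the minimizer.

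**Proposition 4.** *Let $d=1$ and let B3 hold. For every $\beta>0$,*

$$N(\epsilon)\ge\frac{\kappa-48}{48}\log\frac1{\kappa\epsilon}.$$

For composite problems, both bounds on (1) extend to every dimension. We take $h$ to be the indicator of a line through the origin, and note that B2 and B3 survive restriction to that line. With $h=0$, they extend whenever $\mathcal S$ is a product of intervals and $\mathbb D$ is a sum over coordinates.

## 6 AN ACCELERATED KL DIVERGENCE

A general KL divergence need not have any of the properties B1–B3. We now show that it can be as powerful as unlimited memory.

**Proposition 5.** *Let $\mathcal S=\mathbb R^d$. For all $d$, $\kappa$ and $\epsilon$ there are a step-size $\beta$ and positive densities $q(z|\lambda)$ on $\mathbb R^d$, infinitely differentiable in $(z,\lambda)$, with the following properties. The divergence*

$$\mathbb D(y\|x)=\mathbb D_{KL}[q(z|y)\,\|\,q(z|x)]$$

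*is smooth and satisfies A5 and A6 everywhere. Every run converges to the minimizer, and*

$$N(\epsilon)\le4\,Q(\epsilon/2)+4=O\Big(\min\{\sqrt\kappa,\,d\}\log\frac1\epsilon\Big).$$

The last equality uses two classical results (Bubeck, 2015, Theorems 3.18 and 2.1). On $\mathcal F$, Nesterov's method started at $0$ has sub-optimality at most $e^{-t/\sqrt\kappa}$ after $t$ queries. The center-of-gravity method on $\mathcal B$ has sub-optimality at most $2(1-1/e)^{t/d}$ at one of its first $t$ query points, and we output the queried point with the smallest gradient. In both cases we use $\|\nabla f\|^2\le2(f-\min f)$.

The construction stores the state of an optimal algorithm in the position of the iterate. One iteration jumps to a distant point that records the current gradient. Seen from there, the next query point lies in a descent direction, and a second iteration returns to it. Storing a computation in the parameters is a known device in learning theory (Abbe et al., 2021), where the model is designed for a fixed optimizer. Here the objective is arbitrary and only the geometry is designed.

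The proof also shows that $q(z|\lambda)$ can be taken arbitrarily close in total variation to $\mathcal N(z|\lambda,I/\beta)$, uniformly in $\lambda$. For that Gaussian family, (1) is plain gradient descent. The whole speed-up comes from the tails.

## 7 DISCUSSION

Under A5 and A6 alone, the best constant-step proximal-gradient method attains the oracle complexity up to constants. The usual structural properties of divergences remove this possibility. For those divergences, a guarantee of better order needs an assumption that links the divergence to the objective, such as conjugacy. Our lower bounds do not conflict with the practical gains seen under such links.

The family in Proposition 5 is not a practical algorithm, since it depends on $\epsilon$ and has a very large description. The lower bounds use arbitrary starting points and require the accuracy to persist. Two questions remain open: whether Propositions 3 and 4 hold for $d\ge2$ with $h=0$ and non-separable divergences, and whether the factor of two in Proposition 2 can be reached for $d\ge2$.

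---

# Appendix

We write $D=\mathbb D/\beta$. A *step from $(x,g)$* is a minimizer of $g^T(y-x)+D(y\|x)$ over $y\in\mathcal S$. For $a\in\mathcal B$, the *stiff* and *soft* quadratics at $a$ are $\frac12\|x-a\|^2$ and $\frac1{2\kappa}\|x-a\|^2$. In the lower bounds we may assume that $N=N(\epsilon)$ is finite.

For $f\in\mathcal F$ with minimizer $x^*$, and $g=\nabla f(x)$, we use the standard inequalities

$$\frac{\|x-x^*\|}\kappa\le\|g\|\le\|x-x^*\|,\qquad g^T(x-x^*)\ge\|g\|^2,\qquad\|\nabla f(x-g)\|\le\Big(1-\frac1\kappa\Big)\|g\|.\tag{3}$$

We identify functions that differ by a constant. By the Arzelà–Ascoli theorem, $\mathcal F$ is then a compact metric space under locally uniform convergence of gradients.

## A Proof of Proposition 1

On the quadratic $\frac c2\|x-a\|^2$, the iterate $\lambda_{k+1}$ minimizes $E(\cdot,\lambda_k)$, where

$$E(y,x)=c\,(x-a)^T(y-a)+D(y\|x).$$

By B1 the function $E$ is symmetric, so

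$$E(\lambda_{k+1},\lambda_k)\le E(\lambda_{k-1},\lambda_k)=E(\lambda_k,\lambda_{k-1}).$$

Hence

$$E(\lambda_{k+1},\lambda_k)\le E(y,\lambda_0)\qquad\text{for all }k\ge0\text{ and }y\in\mathcal S.\tag{4}$$

**Lemma 1.** *If $\|x\|\le\frac12$ and $2\|g\|+\epsilon\le\frac12$, then every step $y$ from $(x,g)$ satisfies $\|y-x\|\le4\|g\|+2\epsilon$.*

*Proof.* Let $\ell=\|y-x\|>0$. Comparing $y$ with $x$ in the subproblem gives $D(y\|x)\le\|g\|\ell$. Put $s=2\|g\|+\epsilon$ and $a=x+s(y-x)/\ell\in\mathcal B$.

Consider a run from $\lambda_0=x$ on the stiff quadratic at $a$. Both $\lambda_N$ and $\lambda_{N+1}$ are within $\epsilon$ of $a$, so (4) gives

$$-\epsilon^2\le E(\lambda_{N+1},\lambda_N)\le E(y,x)\le-s(\ell-s)+\|g\|\ell.$$

Therefore $(\|g\|+\epsilon)\ell\le s^2+\epsilon^2\le(\|g\|+\epsilon)(4\|g\|+2\epsilon)$. ∎

Now consider a run on the soft quadratic at $0$. Write $r_k=\|\lambda_k\|$ and start with $r_0=\frac14$.

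We first show that $r_k\le\frac12$ for all $k$. Taking $y=\lambda_0$ in (4) gives $\lambda_k^T\lambda_{k+1}\le\frac1{16}$. If $r_k\le\frac12$, Lemma 1 bounds the next step by $2/\kappa+2\epsilon\le\frac14$. Then $r_{k+1}^2\le\frac1{16}+\frac14r_{k+1}$, which forces $r_{k+1}\le\frac12$.

Lemma 1 thus applies at every iteration and gives $r_{k+1}\ge(1-4/\kappa)r_k-2\epsilon$. Equivalently,

$$r_{k+1}+\frac{\kappa\epsilon}2\ge\Big(1-\frac4\kappa\Big)\Big(r_k+\frac{\kappa\epsilon}2\Big).$$

Since $r_N\le\kappa\epsilon$, we get $(1-4/\kappa)^N\le6\kappa\epsilon$. The inequality $-\log(1-4/\kappa)\le4/(\kappa-4)$ now gives (2). ∎

## B Proof of Proposition 2

We first analyze an ideal process whose state is a point together with a label. We then store the label in the point.

### B.1 The Ideal Process

Choose $\omega/2<\gamma_1<\gamma_2<\gamma_3<2$ and an integer $n\ge4$ such that

$$\vartheta:=\frac\omega{2\gamma_1}+\frac1{2n}<1.$$

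Put $\gamma_0=\omega/n<1$. A label is either a real number $w$ or one of the signs $+$ and $-$. The moves are as follows.

| Move | Change of label | Displacement $v$ | Price |
|---|---|---|---|
| read | any label to $w$ | $w/n$ | $v^2/(2\gamma_0)$ |
| stride | $w$ to $w$ | $w$ | $v^2/(2\gamma_1)$ |
| turn | $w$ to $\operatorname{sign}(w)$ | $-tw$ with $0<t\le1$ | $v^2/(2\gamma_2)$ |
| swing | $+$ to $-$ | any $v>0$ | $v^2/(2\gamma_3)$ |

Every move can also be made backwards, with displacement $-v$ and the same price. A backward swing is again called a swing. Any change of label with $v=0$ is free.

At a point $x$ with $g=f'(x)$, the process makes a move that minimizes $gv$ plus the price. If $g=0$, the point never moves again, so suppose $g\ne0$.

The best read has $v=-\gamma_0g$, new label $-\omega g$, and value $-\gamma_0g^2/2<0$. A backward read or backward stride costs more than the turn with the same displacement. A backward turn costs more than the corresponding swing. This leaves three rules.

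1. At a sign label, the process swings by $-\gamma_3g$ if $-g$ has that sign. Otherwise it reads.
2. At a label $w$ with $gw>0$, it turns by a distance $\min\{\gamma_2|g|,|w|\}$, or it reads. A read requires $\gamma_0|g|>|w|$.
3. At a label $w$ with $gw\le0$, it strides or reads. A stride requires $-|gw|+w^2/(2\gamma_1)\le-\gamma_0g^2/2$, and hence $\gamma_0|g|/2\le|w|\le2\gamma_1|g|$. A read requires the reverse of the first inequality.

### B.2 Rate of the Ideal Process

Call a move *crossing* if it strictly reverses the sign of $g$. Reads, turns and swings are gradient steps of size below $2$, so they do not increase $|g|$. Reads never cross. A crossing swing multiplies $|g|$ by at most $\gamma_3-1$. A non-crossing stride lowers $|g|$ by at least $|w|/\kappa$.

**Crossing strides.** By symmetry, suppose that $w>0$, $f'(x)=-H<0$ and $f'(x+w)=b>0$. Then $w\le2\gamma_1H$ and $b\le w-H\le3H$. By rule 2, the process next turns by $s=\min\{\gamma_2b,w\}$ to the point $z=x+w-s$, with label $+$.

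- If $f'(z)\ge0$, then $s=\gamma_2b$. The next move, if any, is a read, and
$$f'(z)\le\min\{b,\;w-H-\gamma_2b\}\le\frac{2\gamma_1-1}{1+\gamma_2}H.$$
- If $f'(z)=-b_1<0$, then $b_1\le H$ and a swing follows. If this swing crosses, $|g|$ falls to at most $(\gamma_3-1)H$. Otherwise it reaches a derivative $-b_2$ with $0\le b_2\le b_1$ and $b+b_2\le s-\gamma_3b_1$. Since $b\ge s/2$ and $s\le2\gamma_1H$, we get $b_2\le\gamma_1H/(1+\gamma_3)$.

In every case $|g|\le H$ after the turn. By the next read, $|g|$ is at most $H$ times a constant below $1$. In particular, $|g|$ is non-increasing if we ignore the landing points of crossing strides.

**Progress between reads.** Suppose a read occurs at $|g|=G$, so that the new label has $|w|=\omega G$. If the next read occurs before any crossing stride, rule 3 shows that $|g|\le\vartheta G$ at that time. Hence $|g|$ always shrinks by a constant factor between consecutive reads.

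**Counting moves.** Let $k$ be a time that is not such a landing time, with $g_k\ne0$, and put $\Lambda=\log|g_0/g_k|$. The first $k$ moves consist of:

- at most $2\kappa/\gamma_0$ non-crossing strides before the first read, because these require $|g|\le2|w|/\gamma_0$;
- at most $\kappa\Lambda/\omega$ later non-crossing strides, because these have $|w|\ge\omega|g|$;
- $O(\Lambda+1)$ reads and crossing swings;
- at most three other moves before the first read and after each read, namely a crossing stride, a turn and a non-crossing swing.

Therefore there are constants $C_1$ and $C_2$, depending only on $\omega$, such that from any initial point and label

$$|g_k|\le C_1e^{-k/t_0}|g_0|\quad\text{for all }k,\qquad t_0=\kappa/\omega+C_2.\tag{5}$$

### B.3 Storing the Label

Let $\bar G=2C_1+1$ and $\delta>0$. Keep the two signs and the labels $w\in n\delta\mathbb Z$ with $|w|\le\omega\bar G$. Keep the moves between these labels that have $v\in\delta\mathbb Z\setminus\{0\}$. Number the labels $0,\dots,M-1$, and give each $x\in\mathbb R$ the label $\lfloor Mx/\delta\rfloor\bmod M$.

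If $x$ has label $i$ and a move leads from $i$ to $j$ with displacement $v$, then

$$y=x+v+(j-i)\delta/M$$

has label $j$. Let $D(y\|x)$ be the least price of such a move. For all other pairs $y\ne x$, put $D(y\|x)=\bar G^2+(y-x)^2$. This defines a symmetric divergence. When $|g|\le\bar G$, a step exists, and it is either one of the kept moves or $y=x$.

Put $t=\lceil t_0\log(4C_1/\epsilon)\rceil$. We claim that for small $\delta$, every sequence generated by (1) with $f\in\mathcal F$ and $|g_0|\le2$ has $|g_k|\le\epsilon$ for $t\le k\le2t$.

Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence along which the objectives, initial points and initial labels converge, and then, one iteration at a time, so do the moves. Every limit of kept moves is an ideal move. While $|g|<\bar G$, every optimal ideal move is a limit of available moves, up to a free change of label. So the limit is a run of the ideal process, and (5) keeps $|g|<\bar G$ throughout this induction. But (5) also gives $|g_k|\le\epsilon/2$ for $k\ge t$, a contradiction.

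Every run has $|g_0|\le2$. Applying the claim at times $0,t,2t,\dots$ gives $N(\epsilon)\le t$. ∎

## C Proof of Propositions 3 and 4

### C.1 Proof of Proposition 3

Under B2 the step is unique, and it is continuous in $(x,g)$ wherever it exists. Indeed, the subproblem objective is strictly larger at the feasible points among $y\pm\delta$ than at its minimizer $y$. This persists for nearby $(x,g)$, and convexity then keeps the minimizer within $\delta$ of $y$. The argument below evaluates $T$ only at pairs visited by runs, so it covers (1).

**One of two opposite steps is short.** If $r>\epsilon$ and $|c|+r\le1$, then

$$T(c-r,-r)<c+r\qquad\text{or}\qquad T(c+r,r)>c-r.\tag{6}$$

Suppose both fail, and let $F$ be the update map for the stiff quadratic at $c$. By the intermediate value theorem, $F(I)\supseteq I$ for $I=[c-r,c+r]$. Hence $c+r\in F^N(I)$. The derivative at that point is $r>\epsilon$, a contradiction.

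**Some soft quadratic has many slow scales.** Let $s_j=\frac12(1-2/\kappa)^j$, and let $J$ be the first index with $s_J\le\kappa\epsilon$. Then

$$J\ge\frac{\kappa-2}2\log\frac1{2\kappa\epsilon}.$$

For $|a|\le\frac12$, let $F_a$ be the update map for the soft quadratic at $a$. For $\sigma=\pm1$, call an index $j<J$ *slow* for $(a,\sigma)$ if

$$\sigma\big(F_a(a+\sigma s_j)-a\big)>s_{j+1}.$$

Apply (6) with $r=s_j/\kappa$ and $|c|\le\frac12-s_j$. Since $s_j-2r=s_{j+1}$, it says that $j$ is slow for $(c+s_j-r,-1)$ or for $(c-s_j+r,+1)$. The pairs for which $j$ is slow thus have Lebesgue measure at least $1-2s_j$, out of a total of $2$.

We have $\sum_j2s_j\le\kappa/2$. By averaging, some pair $(a,\sigma)$ has slow indices $j_0<\dots<j_{m-1}$ with $m\ge J/2-\kappa/4$. By reflection we may assume $\sigma=1$.

**Each slow scale costs an iteration.** The map $F_a$ has a fixed point $z\in[a-\kappa\epsilon,a+\kappa\epsilon]$. Otherwise $F_a(x)-x$ would have constant sign and be bounded away from zero on this interval, and no run could remain there.

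The sets $I_k=F_a^k([-1,1])$ are intervals that contain $z$, and $I_0$ contains $a+s_{j_0}$. Suppose that $k<m-1$ and $I_k$ contains $a+s_{j_k}$. Then $I_{k+1}$ contains a point above $a+s_{j_k+1}$. Since

$$z<a+s_{j_{k+1}}\le a+s_{j_k+1},$$

it also contains $a+s_{j_{k+1}}$. By induction, some run has derivative $s_{j_{m-1}}/\kappa>\epsilon$ at time $m-1$. Therefore

$$N\ge m\ge\frac{\kappa-2}4\log\frac1{2\kappa\epsilon}-\frac\kappa4.$$

This implies (2), because $(\kappa-2)\log3\ge\kappa$. ∎

### C.2 Proof of Proposition 4

After absorbing $\beta$ into $A$, we have $D(y\|x)=\int_x^y(t-x)A''(t)\,dt$. We claim that

$$\int_IA''\ge\frac{|I|}{12}\qquad\text{for every interval }I\subseteq[-1,1]\text{ with }|I|>4\epsilon.\tag{7}$$

Suppose that $I=[a-2r,a+2r]$ violates (7), and consider the stiff quadratic at $a$. Let $x=a-s$ with $s\ge r$. Replacing any $y\in(a-r,a+r)$ by $a+2r$ changes the subproblem objective by at most

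$$-sr+(s+2r)\int_IA''<0.$$

The case $x\ge a+r$ is symmetric. So a run from $a+r$ never enters $(a-r,a+r)$. Since $r>\epsilon$, this contradicts $N<\infty$.

Now consider the soft quadratic at $0$. Let $x>\kappa\epsilon$ and $u=\min\{x,1\}$. Suppose that the next iterate is $y=u-\ell\ge-1$ with $\ell>8\epsilon$. We compare $y$ with $u$ in the subproblem and apply (7) to the left half of $[y,u]$:

$$\frac{x\ell}\kappa\ge\int_y^u(x-t)A''(t)\,dt\ge\Big(x-u+\frac\ell2\Big)\frac\ell{24}.$$

Since $x\ge u$, this gives $\ell\le48u/\kappa$. The same bound holds when $\ell\le8\epsilon$, because $u>\kappa\epsilon$. Negative $x$ is symmetric.

Thus $u_k=\min\{|\lambda_k|,1\}$ satisfies $u_{k+1}\ge(1-48/\kappa)u_k$ as long as $u_k>\kappa\epsilon$. Starting from $\lambda_0=1$ gives the result. ∎

## D Proof of Proposition 5

We first replace an optimal algorithm by a finite decision tree. We then show that a KL divergence can implement any finite menu of jumps. Finally, we design a menu that follows the tree.

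### D.1 A Finite Decision Tree

A *tree* is a finite rooted tree with a point $p_u\in\mathbb R^d$ at each node $u$. Each inner node also has a map $\mathrm{next}_u$ from $\mathbb R^d$ to its children. A *$\delta$-walk* for $f$ starts at the root and moves from each inner node $u$ to $\mathrm{next}_u(\hat g)$, where $\hat g$ is any vector with $\|\hat g-\nabla f(p_u)\|\le\delta$.

**Lemma 2.** *There are $\delta>0$ and a tree of depth at most $Q(\epsilon/2)$, with distinct points $p_u$, such that every $\delta$-walk for every $f\in\mathcal F$ ends at a leaf with $\|\nabla f(p_u)\|\le2\epsilon/3$.*

*Proof.* We prove the following by induction on $n$. If $n$ queries give accuracy $\epsilon/2$ on a non-empty closed set $\mathcal G\subseteq\mathcal F$, then some tree of depth at most $n$ and some $\delta>0$ give accuracy $3\epsilon/5$ on an open set $U\supseteq\mathcal G$.

For $n=0$, let $p$ be the output and take $U=\{f:\|\nabla f(p)\|<3\epsilon/5\}$.

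For $n>0$, let $p$ be the first query. For each possible answer $g$, the closed set $\{f\in\mathcal G:\nabla f(p)=g\}$ needs only $n-1$ queries. The induction hypothesis gives it a tree, a tolerance $\delta_g$ and an open set $U_g$. By compactness of $\mathcal F$, there is $r_g>0$ such that

$$\operatorname{dist}(f,\mathcal G)\le r_g\ \text{ and }\ \|\nabla f(p)-g\|\le3r_g\quad\text{imply}\quad f\in U_g.$$

Cover the compact set of possible answers by finitely many open balls with centers $g_i$ and radii $r_i=r_{g_i}$. Place $p$ at the root and attach the corresponding trees. Let $\mathrm{next}(\hat g)$ be an index with $\|\hat g-g_i\|\le2r_i$, or any index if there is none. Take $\delta$ smaller than all $r_i$ and $\delta_{g_i}$.

Let $U$ consist of the $f$ for which $\operatorname{dist}(f,\mathcal G)<\min_ir_i$ and $\nabla f(p)$ lies in one of the balls. For such $f$, a $\delta$-walk selects an index with $\|\nabla f(p)-g_i\|\le3r_i$, so $f\in U_{g_i}$. This completes the induction.

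Finally, take $\mathcal G=\mathcal F$. Move each point by at most $\min\{\delta/2,\epsilon/20\}$ to make the points distinct, and halve $\delta$. ∎

### D.2 Implementing Jumps with a KL Divergence

An *arrow* is a target $b\in\mathbb R^d$ together with a continuous price $\pi:\mathbb R^d\to[1,\infty)$. It is *closed* at $x$ if $\pi(x)\ge1+\|b-x\|^2$. We require each arrow to be closed outside a bounded set.

Given arrows $(b_j,\pi_j)$ for $j=1,\dots,J$, the *candidates* at $(x,g)$ are the gradient step $x-g$ and the targets $b_j$. Their *scores* are

$$s_0=-\tfrac12\|g\|^2,\qquad s_j=g^T(b_j-x)+\pi_j(x).$$

A closed arrow has $s_j\ge s_0+1$.

**Lemma 3.** *Fix finitely many arrows, a compact set $\mathcal K$ of pairs $(x,g)$, and $\zeta>0$. There are a smooth positive family $q$ and $\tau>0$ such that $D(y\|x)=\tau\,\mathbb D_{KL}[q(z|y)\|q(z|x)]$ is smooth, satisfies A5 and A6, and has two further properties.*

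*(a) For $(x,g)\in\mathcal K$, every step is within $\zeta$ of a candidate whose score is within $\zeta$ of the least score.*

*(b) If $\|y-x\|\le1$, then $\|\nabla_yD(y\|x)-(y-x)\|\le\zeta\|y-x\|$.*

*Proof.* We construct a divergence $D_m$ for each integer $m\ge3$ and then take $m$ large. We write $v=y-x$.

**A continuous divergence.** Let $P(y\|x)=\min_{0\le j\le J}\phi_j$, where

$$\phi_0=\tfrac12\|v\|^2,\qquad\phi_j=\pi_j(x)+\tfrac1{2m}\|v\|^2+m\operatorname{dist}(y,[x,b_j])^2.$$

The triangle inequality gives

$$\phi_0\le\operatorname{dist}(y,[x,b_j])^2+\|b_j-x\|^2.\tag{8}$$

So $\phi_j\ge\phi_0$ where arrow $j$ is closed. This also holds when $x$ is bounded and $y$ is large, and when $\|v\|\le\sqrt2$. Hence $\phi_0-P$ has compact support and vanishes for $\|v\|\le\sqrt2$.

The distance from $x+tv$ to $[x,b_j]$ is convex in $t$ and zero at $t=0$. It follows that

$$t\mapsto P(x+tv\|x)-\tfrac{t^2}{2m}\|v\|^2\quad\text{is non-decreasing on }[0,\infty).\tag{9}$$

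**Smoothing.** Let $\xi$ be a random vector and $\Theta$ an independent random matrix. Give them smooth densities supported close to $0$ and to $I$, with $\mathbb E[\Theta^T\Theta]=I$. The last condition can be arranged by multiplying $\Theta$ on the right by a fixed matrix close to $I$. Put

$$\bar P(x+v\|x)=\mathbb E\,P(x+\xi+\Theta v\,\|\,x+\xi).$$

If the supports are small enough, then $|\bar P-P|\le1/m$. Moreover $\bar P=\phi_0-W$, where $W(y,x)$ has compact support and vanishes for $\|v\|\le1$.

The function $W$ is smooth. Near any $v\ne0$, write $v=B(v)e_1$ with $B(v)$ smooth and invertible. The substitutions $\xi'=x+\xi$ and $\Theta'=\Theta B(v)$ then move all dependence on $(x,v)$ into the smooth densities.

Averaging preserves (9). Therefore $v^T\nabla_y\bar P\ge\|v\|^2/m$ and $\bar P\ge\|v\|^2/(2m)$.

**The variational family.** Define

$$q(z|x)=\frac{(2\pi\tau)^{-d/2}e^{-\bar P(z\|x)/\tau}}{Z(x)}=\frac{\mathcal N(z|x,\tau I)+e_\tau(z,x)}{Z(x)},$$

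where $Z(x)$ is the normalizer. The function $e_\tau$ is supported in the support of $W$. On that set both $\bar P$ and $\phi_0$ are at least $1/(2m)$. So as $\tau\to0$, the functions $e_\tau$ and $Z-1$ tend to zero uniformly, and so does each of their derivatives.

Expanding the logarithm in the KL divergence gives

$$D_m(y\|x):=\tau\,\mathbb D_{KL}[q(z|y)\|q(z|x)]=\bar P(y\|x)+v^T\mu(y)+\rho(y,x),$$

where, with expectations under $q(z|y)$,

$$\mu(y)=\mathbb E[z]-y,\qquad\rho(y,x)=W(y,x)-\mathbb E\,W(z,x)+\mathbb E\,W(z,y)+\tau\log\frac{Z(x)}{Z(y)}.$$

Gaussian smoothings of $W$ converge to $W$ uniformly with each derivative, and $W(y,y)=0$. Hence $\mu$ and $\rho$ are smooth and tend to zero uniformly with their first two derivatives.

The difference $\Delta=D_m-\bar P$ thus has first and second $y$-derivatives bounded by $o(1)(1+\|v\|)$. On the diagonal, $\Delta=0$ and $\nabla_y\Delta=0$, because both divergences attain their minimum $0$ there. We use the bound on the Hessian for $\|v\|\le1$ and the bound on the gradient otherwise. For small $\tau$ this gives

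$$\|\nabla_y\Delta\|\le\frac{\|v\|}{2m}\qquad\text{everywhere}.$$

Therefore $D_m$ satisfies A6 with $\alpha=1/(2m)$. This implies A5 and the existence of steps. Property (b) holds once $m\ge1/\zeta$. We also have $|D_m-P|\le(1+\|v\|^2)/m$.

**Proof of (a).** Suppose that (a) fails for infinitely many $m$, at pairs $(x_m,g_m)\in\mathcal K$ with steps $y_m$. By (8), we have $D_m\ge\|v\|^2/6-O(1)$ for bounded $x$, so the $y_m$ are bounded. Pass to a subsequence along which $(x_m,g_m,y_m)\to(x,g,y)$ and the same index $j$ attains the minimum in $P(y_m\|x_m)$.

Let $s_*\le0$ be the least score at $(x,g)$. Testing the subproblems at the candidates shows that their optimal values have upper limit at most $s_*$.

If $j=0$, then $g^T(y-x)+\frac12\|y-x\|^2\le s_*\le s_0$. This forces $y=x-g$ and $s_0=s_*$.

If $j\ge1$, then $y\in[x,b_j]$ and $g^T(y-x)+\pi_j(x)\le s_*\le0$. Since the price is positive, the linear term strictly decreases along the segment. The left side is therefore at least $s_j$, with equality only at $b_j$. This forces $y=b_j$ and $s_j=s_*$.

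Candidates and scores are continuous in $(x,g)$, so both cases contradict the failure of (a). ∎

### D.3 The Menu of Jumps

Take the tree and $\delta$ from Lemma 2. Write $B(p,r)$ for a closed ball, and make the following choices in order.

1. Put $\epsilon_0=(1-\frac1{2\kappa})\epsilon$, and choose $\theta\in(\epsilon_0,\epsilon)$.
2. Choose $0<r\le\min\{\delta/2,\epsilon/12\}$ so that the balls $B(p_u,2r)$ are disjoint.
3. Choose $R\ge2$ so that $\mathcal I=B(0,R)$ contains these balls. Gradients on $\mathcal I$ have norm at most $\Gamma=R+1$. Put $C=2R\Gamma+1$.
4. Choose $0<\nu<\delta/2$ with $\nu^2<\epsilon^2-\theta^2$. Let $\mathcal V$ be a finite $\nu$-dense subset of $\{g:\epsilon_0\le\|g\|\le\Gamma\}$.
5. For each inner node $u$, choose a continuous $\sigma_u:\mathbb R^d\to[-1,1]$ that equals $-1$ on $B(p_u,r)$ and $1$ outside $B(p_u,2r)$.

For a large constant $K$, each $\hat g\in\mathcal V$ and each node $u$, define

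$$b(\hat g,u)=p_u-K\hat g,\qquad c(\hat g)=\tfrac K2\big(\|\hat g\|^2+\theta^2\big).$$

For each $\hat g\in\mathcal V$ we use the following arrows.

| Arrow | Home set | Target | Price at home |
|---|---|---|---|
| restart | $\mathcal I$ | $b(\hat g,\mathrm{root})$ | $c(\hat g)$ |
| advance, for each inner node $u$ | $\mathcal I$ | $b(\hat g,\mathrm{next}_u(\hat g))$ | $c(\hat g)+C\sigma_u(x)$ |
| return, for each node $u$ | $B(b(\hat g,u),r)$ | $p_u$ | $1$ |

For large $K$, all prices are at least $1$ and distinct home sets are at distance at least $r$. Once $K$ is fixed, we add to each price a large multiple of the squared distance to its home set. This closes the arrow at all points at distance $r$ or more from home.

Call a candidate *eligible* if its score exceeds the least score by less than $1$. Closed arrows are never eligible. At $x\in\mathcal I$, a restart or advance arrow with target $b(\hat g,u')$ has score

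$$\tfrac K2\big(\|g-\hat g\|^2+\theta^2-\|g\|^2\big)+g^T(p_{u'}-x)+C\sigma,\tag{10}$$

where $\sigma=0$ for a restart and $\sigma=\sigma_u(x)$ for an advance. For $\|g\|\le\Gamma$, the last two terms and $s_0$ are bounded independently of $K$. For large $K$, the following facts therefore hold for all $f\in\mathcal F$, with $g=\nabla f(x)$.

**(F1)** *If $x\in\mathcal I$ and $\|g\|\le\epsilon_0$, only the gradient step is eligible.* The bracket in (10) is at least $\theta^2-\epsilon_0^2>0$.

**(F2)** *If $x\in\mathcal I$ and $\|g\|\ge\epsilon$, the gradient step is not eligible.* For the $\hat g$ nearest to $g$, the bracket is at most $\nu^2+\theta^2-\epsilon^2<0$.

**(F3)** *If $x\in\mathcal I$, every eligible arrow has $\|g-\hat g\|\le\delta/2$.* By F1 we may assume $\|g\|\ge\epsilon_0$. Any more distant $\hat g$ then loses to the nearest one by at least $\frac K2(\delta^2/4-\nu^2)-O(1)$.

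**(F4)** *If $x\in B(p_u,r)$, every eligible arrow is an advance arrow of $u$ when $u$ is an inner node, and a restart arrow when $u$ is a leaf.* Among arrows with the same $\hat g$, the stated arrow is cheaper than the others by at least $C$. The terms $g^Tp_{u'}$ differ by at most $2R\Gamma=C-1$.

**(F5)** *If $x\in B(b(\hat g,u),r)$, only the return to $p_u$ is eligible.* All other arrows are closed. By (3), the return has score at most $-\|g\|^2+\Gamma\|g\|+1$. This is at most $s_0-1$, because $\|g\|\ge(K\epsilon_0-\Gamma)/\kappa$ is large.

### D.4 Analysis of a Run

Let $\mathcal K$ be the compact set of pairs $(x,\nabla f(x))$ with $x$ in a home set and $f\in\mathcal F$. Apply Lemma 3 with $\zeta=\min\{r,\epsilon/(2\kappa)\}$, and set $\beta=1/\tau$. Every step from a home set then lands within $\zeta$ of an eligible candidate.

Suppose first that at some $\lambda_k\in\mathcal I$ this candidate is the gradient step. By F2, we have $\|\nabla f(\lambda_k)\|<\epsilon$. By (3),

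$$\|\nabla f(\lambda_{k+1})\|\le(1-1/\kappa)\epsilon+\zeta\le\epsilon_0.$$

Thus $\lambda_{k+1}$ is within $\kappa\epsilon<1$ of the minimizer and lies in $\mathcal I$. By F1 and induction, all later steps are of the same kind, and the gradient norm stays below $\epsilon$.

These steps $v$ have $\|v\|<1$. Lemma 3(b) and the optimality condition give $\|v+g\|\le\zeta\|v\|\le2\zeta\|g\|$. Each step therefore multiplies the gradient norm by at most $1-1/\kappa+2\zeta<1$, so the run converges.

It remains to bound the time of the first gradient step. We have $\lambda_0\in\mathcal B\subset\mathcal I$. Until that time, F5 shows that outward arrows and returns alternate. Hence $\lambda_{2i}\in B(p_{u_i},r)$ for some nodes $u_1,u_2,\dots$

By F4, a leaf is followed by the root. By F3 and F4, an inner node $u$ is followed by $\mathrm{next}_u(\hat g)$, where

$$\|\hat g-\nabla f(p_u)\|\le\delta/2+r\le\delta.$$

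Write $n=Q(\epsilon/2)$. Whatever $u_1$ is, the sequence reaches a leaf by index $n+1$ and the root by index $n+2$. From there it is a $\delta$-walk for $f$, which ends by index $2n+2$. At that iterate, Lemma 2 gives

$$\|\nabla f\|\le2\epsilon/3+r\le3\epsilon/4\le\epsilon_0,$$

and F1 forces a gradient step. Hence $N(\epsilon)\le4n+4$. ∎
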